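\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PR}{\mathrm{Pr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\SP}{\mathsf{P}}
\newcommand{\SNP}{\mathsf{NP}}
\DeclareMathOperator{\sound}{soundness}
\DeclareMathOperator{\compl}{completeness}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\col}{col}

\title{Optimal Hardness of Deceptive Certificate Selection}
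\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interactive classifier justifies its decision with a certificate that a prover extracts from the datapoint and a verifier accepts. If the two collude, they may pass an audit of completeness and soundness with certificates of low precision. W\"aldchen showed that, under the Dense-vs-Random conjecture, the best such deception cannot be approximated within $m^{1/8-\epsilon}$, where $m$ is the number of certificates.

We raise this factor to $m^{1-\epsilon}$ and assume only $\SP\neq\SNP$. The bound holds on balanced datasets that admit a perfect honest strategy, where the exponent is optimal. It persists when the required soundness is relaxed from $1-\epsilon$ to $\epsilon$. We also show that it is $\SNP$-hard to push the precision of the prover below the observable precision of the verifier, which answers a question of W\"aldchen. As a by-product, Maximum Balanced Biclique is $\SNP$-hard to approximate within $n^{1-\epsilon}$.

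\medskip\noindent\textbf{Keywords:} Merlin-Arthur classifiers, Formal Interpretability, Hardness of Approximation
\end{abstract}

\section{Introduction}

An explanation of an automated decision helps an auditor only if the operator of the system cannot fake it. Popular feature attribution methods fail this requirement~\cite{slack}. It is therefore important to know for which kinds of explanation a fake is impossible, or at least infeasible to compute.

\subsection{Deception in Interactive Classification}

In interactive classification~\cite{chang,merlin}, the prover Merlin shows the verifier Arthur a feature of the datapoint as a certificate for the class. An auditor can measure how often Arthur is convinced inside the class (completeness) and how often he cannot be convinced outside of it (soundness). These numbers bound the precision of Merlin's features, but the bound degrades with the Asymmetric Feature Correlation (AFC) of the dataset~\cite{merlin}. The reason is that many imprecise features can together cover the class while all their errors fall on the same few datapoints.

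W\"aldchen~\cite{dcs} formalised the search for such features as \textsc{Deceptive-Certificate-Selection} (DCS). He proved that solving it exactly is $\SNP$-hard, and ruled out the factor $m^{1/8-\epsilon}$ under the \textsc{Dense-vs-Random} conjecture~\cite{bhaskara}. He also noted that this still leaves room for substantial deception. He asked for a stronger factor, for a matching algorithm, and ideally for a direct proof that it is hard to make Merlin much less precise than Arthur. We provide the first and the third, and the second for datasets with a perfect honest strategy.

\subsection{Expansion in Bipartite Graphs}

A deceptive strategy is a large set of certificates with a small neighbourhood outside the class. Hardness results for finding such sets have long needed more than $\SP\neq\SNP$. Khot's quasi-random PCP~\cite{khot} and the bipartite expansion gap of Khot and Saket~\cite{ks} assume that $\SNP$ has no subexponential algorithms. For the closely related \textsc{Maximum Balanced Biclique}, the factor $n^{1-\epsilon}$ was obtained from strengthenings of the Unique Games Conjecture~\cite{bhangale,man18}, see also~\cite{man26}.

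Recently, Rashkovits~\cite{rash} derived $\SNP$-hardness of \textsc{Densest-$k$-Subgraph} within some constant factor, conditional on statements in an OpenAI preprint on sparsest cut. He also reports a different reduction by Czupor. Our argument starts from a small gap of the same kind. We do not claim priority for such a gap, but give an independent proof, so that our theorem does not rest on those statements. We then amplify the gap to the optimal exponent with an asymmetric graph product and Zuckerman's dispersers~\cite{zuck}.

Our proof of the small gap uses an idea of Mao~\cite{mao} from high-dimensional expansion: algebraic curves supply an expanding set of directions along which many functions are affine. We combine it with a vanishing test in the style of~\cite{bss,amireddy}, majority correction as in~\cite{rs}, quadratic Hadamard codes~\cite{almss} with rank-one noise as in~\cite{kscol}, and a query pattern modelled on~\cite{khot}.

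\section{Graph Theoretic Formulation}

We use the model of~\cite{dcs}. Throughout, $N(\cdot)$ denotes the neighbourhood of a vertex or vertex set, and $\mu(Z)$ is the size of a set $Z$ relative to its ambient set.

\begin{definition}[Certificate-Selection Instance (CSI)]
A CSI is a graph on three disjoint sets: in-class datapoints $D_1$, certificates $C$ and out-class datapoints $D_{-1}$. Each edge joins a certificate to a datapoint, and we write $m=|C|$. A \emph{prover} is a map $M:D_1\to C$ with $M(x)\in N(x)$. A \emph{verifier} is a map $A:C\to\{-1,1\}$, where $1$ means acceptance.
\end{definition}

With $F=A^{-1}(1)$, the quantities that an auditor observes are
\[
\compl(A,M)=\frac{|M^{-1}(F)|}{|D_1|},\qquad
\sound(A)=1-\frac{|N(F)\cap D_{-1}|}{|D_{-1}|}.
\]
The precisions of a certificate, of Arthur and of Merlin are
\[
\PR(\phi)=\frac{|N(\phi)\cap D_1|}{|N(\phi)|},\qquad
\PR(A)=\frac{|N(F)\cap D_1|}{|N(F)|},\qquad
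\PR(M)=\frac1{|D_1|}\sum_{x\in D_1}\PR(M(x)),
\]
where $0/0$ is read as $1$.

\subsection{Deceptive Certificate Selection}

\begin{definition}[DCS]\leavevmode
\begin{description}
\item[Given:] Numbers $\epsilon_c,\epsilon_s\ge0$ and a CSI that has a \emph{feasible} pair, i.e., a pair with $\compl(A,M)\ge1-\epsilon_c$ and $\sound(A)\ge1-\epsilon_s$.
\item[Task:] Find a feasible pair that maximises $1-\PR(M)$.
\end{description}
\end{definition}

In this generality, finding any feasible pair already contains \textsc{Set Cover}: take the elements as in-class datapoints and the sets as certificates, each with a private out-class datapoint. That difficulty affects honest agents too and says nothing about deception. We exclude it as follows.

\begin{definition}[Separable and Balanced Instances]
A CSI is \emph{separable} if each in-class datapoint is adjacent to a certificate of precision $1$. It is \emph{balanced} if $|D_1|=|D_{-1}|$.
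\end{definition}

On a separable instance, an honest pair with completeness, soundness and precision $1$ can be read off directly. The instances constructed in~\cite{dcs} are separable.

\section{Inapproximability Bounds}

All our reductions are deterministic and run in polynomial time.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,\frac12)$ it is $\SNP$-hard to distinguish the following cases for a balanced, separable CSI.
\begin{description}
\item[Yes:] Some pair has $\compl(A,M)=1$, $\sound(A)\ge1-\epsilon$ and $\PR(M)\le m^{\epsilon-1}$.
\item[No:] Every pair with $\sound(A)\ge\epsilon$ satisfies
\[
1-\PR(M)\le 1-\compl(A,M)+\min\{m^{\epsilon-1},\,1-\PR(A)\}.
\]
\end{description}
Moreover, DCS with $\epsilon_c=0$ and $\epsilon_s=\epsilon$ is $\SNP$-hard to approximate within $m^{1-\epsilon}$ on these instances, even if the returned verifier only needs soundness $\epsilon$.
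\end{theorem}

We prove the theorem through a family of expansion problems.

\begin{definition}[Expansion Gap]
Let $H$ be a bipartite graph with sides $(X,Y)$. A \emph{$(c,\rho)$-cluster} is a set $Z\subseteq X$ with $\mu(Z)\ge c$ and $\mu(N(Z))\le\rho$. The graph is \emph{$(s,\alpha)$-expanding} if $\mu(Z)>s$ implies $\mu(N(Z))\ge\alpha$ for all $Z\subseteq X$. The problem $\Gap(c,\rho;s,\alpha)$ is to distinguish graphs with a $(c,\rho)$-cluster from $(s,\alpha)$-expanding graphs.
\end{definition}

\begin{proposition}\label{prop:base}
There are constants $0<s_0<c_0<1$ and $\frac12<\alpha_0<1$ for which $\Gap(c_0,\frac12;s_0,\alpha_0)$ is $\SNP$-hard.
\end{proposition}

Sections~\ref{sec:amp} and~\ref{sec:red} derive the theorem from this proposition. Sections~\ref{sec:enc} and~\ref{sec:sets} prove the proposition.

\subsection{Amplifying the Gap}\label{sec:amp}

Let $H^{u,t}$ be the graph with sides $(X^u,Y^t)$ in which $(x_1,\dots,x_u)$ is adjacent to $(y_1,\dots,y_t)$ if every $y_j$ has a neighbour among the $x_i$.

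\begin{lemma}\label{lem:prod}
Let $u\ge t\ge1$. If $H$ has a $(c,\rho)$-cluster, then $H^{u,t}$ has a $(c^u,\rho^t)$-cluster. If $H$ is $(s,\alpha)$-expanding, then $H^{u,t}$ is $(u^ts^{u-t},\alpha^t)$-expanding.
\end{lemma}

\begin{proof}
The first claim follows from $N(Z^u)\subseteq N(Z)^t$.

Let $B(u,t)$ be the probability of fewer than $t$ successes in $u$ independent trials that each fail with probability $s$. For $u\ge t\ge1$ we have $B(u,t)\le\binom u{t-1}s^{u-t+1}\le u^ts^{u-t}$. We show by induction on $u$ that $H^{u,t}$ is $(B(u,t),\alpha^t)$-expanding for all $u,t\ge0$. For $t=0$, every nonempty set is adjacent to the empty tuple. For $u=0<t$, we have $B=1$ and the claim is vacuous. Otherwise,
\[
B(u,t)=sB(u-1,t)+(1-s)B(u-1,t-1)\quad\text{and}\quad B(u-1,t)\ge B(u-1,t-1).
\]
Let $\mu(Z)>B(u,t)$, and let $Z_x\subseteq X^{u-1}$ be the fibre of $Z$ over the first coordinate $x$. If some fibre has $\mu(Z_x)>B(u-1,t)$, we apply the induction hypothesis to it and are done. If not, let $X'=\{x:\mu(Z_x)>B(u-1,t-1)\}$. Then
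\[
B(u,t)<\mu(Z)\le\mu(X')B(u-1,t)+(1-\mu(X'))B(u-1,t-1),
\]
so $\mu(X')>s$ and $\mu(N(X'))\ge\alpha$. For each $y_1\in N(X')$ pick a neighbour $x\in X'$. By induction, at least an $\alpha^{t-1}$ fraction of the tuples $(y_2,\dots,y_t)$ lie in $N(Z_x)$. For all of them, $(y_1,\dots,y_t)\in N(Z)$.
\end{proof}

We apply the lemma twice and exchange the two sides in between.

\begin{proposition}\label{prop:amp}
For all $\eta\in(0,\frac12)$ and $K\ge1$ there is $c\in(0,\frac14]$ such that $\Gap(c,\eta;c^K,1-\eta)$ is $\SNP$-hard.
\end{proposition}

\begin{proof}
Put $\tau=\eta/(1+\ln(1/\eta))$. Choose $t$ with $(2\alpha_0)^t\ge2K$, and then $u\ge t$ with $u^ts_0^{u-t}\le\tau c_0^u$. Let $p=c_0^u$ and $\rho=2^{-t}$, so that $2K\rho\le\alpha_0^t<1$. By Proposition~\ref{prop:base} and Lemma~\ref{lem:prod}, $\Gap(p,\rho;\tau p,2K\rho)$ is $\SNP$-hard.

Now exchange the sides. A $(p,\rho)$-cluster $Z$ gives the $(1-\rho,1-p)$-cluster $Y\setminus N(Z)$. In the expanding case, let $Z'\subseteq Y$ have $\mu(Z')>1-2K\rho$. The neighbourhood of $X\setminus N(Z')$ avoids $Z'$, so $\mu(X\setminus N(Z'))\le\tau p$. Thus $\Gap(1-\rho,1-p;1-2K\rho,1-\tau p)$ is $\SNP$-hard.

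Apply Lemma~\ref{lem:prod} again, with $t'=\lceil\ln(1/\eta)/p\rceil$ and a large constant $u'$. We have $(1-p)^{t'}\le\eta$ and $(1-\tau p)^{t'}\ge1-\tau pt'\ge1-\eta$. Let $c=(1-\rho)^{u'}$. Since $1-2K\rho\le(1-\rho)^{2K}$, a sufficiently large $u'$ gives both $c\le\frac14$ and $(u')^{t'}(1-2K\rho)^{u'-t'}\le c^K$.
\end{proof}

\subsection{Reduction to Certificate Selection}\label{sec:red}

We use Zuckerman's strong dispersers~\cite{zuck} in the following form. For every $\delta'>0$ there is $a>0$ such that for every constant $s\in(0,\frac12)$ there is $b>0$ with this property. For all sufficiently large powers of two $n$, one can compute in time $\mathrm{poly}(n)$ maps $h_1,\dots,h_J:[n]\to\mathbb Z_R$ with
\[
J\le a\log n/\log(1/s)\quad\text{and}\quad R\ge n^b,
\]
such that every $I\subseteq[n]$ with $|I|\ge n^{\delta'}$ has $\mu(h_i(I))\ge s$ for some $i$.

\begin{lemma}\label{lem:fam}
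For every $\delta\in(0,1)$ there is $K\ge2$ such that the following holds for every fixed $c\in(0,\frac14]$. Given a finite set $X$ and a power of two $n$ that exceeds a fixed polynomial in $|X|$, one can compute in time $\mathrm{poly}(n)$ families $\CF_1,\dots,\CF_n$, each consisting of at most $n^\delta$ nonempty subsets of $X$, such that for all $Z\subseteq X$:
\begin{enumerate}
\item[(a)] if $\mu(Z)\ge c$, then every family has a member contained in $Z$;
\item[(b)] if $\mu(Z)\le c^K$, then at most $n^\delta$ families have such a member.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the disperser with $\delta'=\delta/3$ and $s=3c^K\le c^{K-1}$. We may assume $R\ge|X|$, and the disperser property implies $sR\le\lceil n^{\delta/3}\rceil$. Fix a map $\pi:\mathbb Z_R\to X$ whose fibres differ in size by at most one. Then $\mu(Z)/2\le\mu(\pi^{-1}(Z))\le2\mu(Z)$.

By the expander mixing lemma, a suitable power of an explicit constant-degree expander on $\mathbb Z_R$ has an edge between any two sets of relative size at least $c/4$, and has degree at most $c^{-a'}$ for an absolute constant $a'$~\cite{hlw}. Set $K=2+6aa'/\delta$. For large $n$, the number of walks $w=(w_1,\dots,w_J)$ in this graph is at most
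\[
Rc^{-a'J}\le Rn^{aa'/(K-1)}\le n^{2\delta/3}.
\]
For each walk $w$, the family $\CF_v$ receives the member $\{\pi(h_i(v)+w_i):i\le J\}$.

(a) Fix $v$. Each set $Z_i=\pi^{-1}(Z)-h_i(v)$ has relative size at least $c/2$. Suppose that the endpoints of walks through $Z_1,\dots,Z_i$ have relative size at least $c/4$. Then their non-neighbours have relative size below $c/4$, so the same bound holds for $i+1$. Hence some walk has $w_i\in Z_i$ for all $i$.

(b) Fix $w$, and let $I$ be the set of $v$ whose member for $w$ lies in $Z$. Then $\mu(h_i(I))\le2c^K<s$ for all $i$, so $|I|<n^{\delta/3}$. Summing over the walks gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\epsilon/4$, take $K$ from Lemma~\ref{lem:fam}, and let $H$ be an instance from Proposition~\ref{prop:amp} with $\eta=\epsilon/2$. Replicate all vertices of $Y$ equally until $|Y|\ge2/\epsilon$, and add to $Y$ one vertex adjacent to all of $X$. In the first case, $H$ now has a $(c,\epsilon)$-cluster. In the second, $\mu(Z)>c^K$ implies $\mu(N_H(Z))>1-\epsilon$.

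Apply Lemma~\ref{lem:fam} with a polynomially bounded $n$ such that $n^\delta\ge|Y|+1$. Let $D_1=[n]\times Y$ and $D_{-1}=Y\times[n]$ be disjoint sets. There are two kinds of certificates:
\begin{itemize}
\item one certificate $\phi_0$, adjacent exactly to $D_1$;
\item for each $v\in[n]$ and $T\in\CF_v$ a certificate $\phi_{v,T}$, adjacent to $\{v\}\times Y\subseteq D_1$ and to $N_H(T)\times[n]\subseteq D_{-1}$.
\end{itemize}
The instance is balanced and separable. Since $m\le n^{1+2\delta}$, we have $m^{1-\epsilon}\le n^{1-2\delta}$, and hence
\begin{equation}\label{eq:size}
n^{\delta-1}<\tfrac12m^{\epsilon-1}.
\end{equation}

Suppose that $Z$ is a $(c,\epsilon)$-cluster. Arthur accepts the $\phi_{v,T}$ with $T\subseteq Z$, which gives soundness at least $1-\epsilon$. By (a), Merlin can send such a certificate for every in-class datapoint. As $N_H(T)\ne\emptyset$, each of them has precision at most $|Y|/(|Y|+n)\le n^{\delta-1}$.

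In the second case, let $\sound(A)\ge\epsilon$, and let $Z$ be the union of the sets $T$ over all accepted $\phi_{v,T}$. Then $\mu(N_H(Z))\le1-\epsilon$, so $\mu(Z)\le c^K$. Let $\xi$ be the fraction of in-class datapoints adjacent to an accepted certificate other than $\phi_0$. By (b), $\xi\le n^{\delta-1}$. On all other datapoints Merlin sends $\phi_0$ or is rejected, so
\[
1-\PR(M)\le1-\compl(A,M)+\xi .
\]
If $\xi>0$, then at least $n$ out-class datapoints are adjacent to accepted certificates, and $1-\PR(A)\ge n/(n+n|Y|)\ge n^{-\delta}\ge\xi$. This proves the No case.

For $\epsilon_c=0$, the optimum is at least $\frac12$ in the first case. In the second case the objective is at most $n^{\delta-1}$, even at soundness $\epsilon$. By~\eqref{eq:size}, an $m^{1-\epsilon}$-approximation tells the two apart.
\end{proof}

\subsection{Encoding Colourings by Determinants}\label{sec:enc}

We prove Proposition~\ref{prop:base} by a reduction from 4-colourability of a graph $\Gamma$, padded to have vertex set $\{0,1\}^k$. Let $q=4^h$ be a large constant that we fix at the very end. Put $\lambda=4/(\sqrt q-1)$, and let $\Tr:\F_q\to\F_2$ be the trace. The symbol $o(1)$ denotes a term that vanishes as $q\to\infty$, uniformly in $\Gamma$ and in all functions and sets under consideration.

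\begin{lemma}\label{lem:dir}
In time $\mathrm{poly}(k)$ one can compute $v_1,\dots,v_\nu\in\F_q^k$ with $\nu=\mathcal O_q(k)$ that include the standard basis and have the following property. Every nonzero linear form on $V=\mathrm{span}\{v_jv_j^\top:j\le\nu\}$ vanishes at $v_jv_j^\top$ for at most $\lambda\nu$ indices $j$.
\end{lemma}

\begin{proof}
Level $e$ of the Garcia--Stichtenoth tower over $\F_q$ has genus at most $G=q^{e/2}$, a rational place $P_\infty$, and at least $\nu=(\sqrt q-1)G$ further rational places~\cite{gs}. Generator matrices of the associated one-point codes are computable in polynomial time~\cite{shum}. Take the least $e\ge1$ with $G\ge k$.

By Riemann--Roch, the functions with pole divisor at most $2GP_\infty$ form a space of dimension greater than $k$. Evaluation at the $\nu$ places is injective on it. Keep the first $k$ rows of a generator matrix in reduced echelon form. Call the corresponding functions $g_1,\dots,g_k$ and the columns $v_1,\dots,v_\nu$. The value of a form $\sum c_{il}x_{il}$ at $v_jv_j^\top$ is the value of $\sum c_{il}g_ig_l$ at the $j$-th place. If this function is nonzero, it has at most $4G=\lambda\nu$ zeros.
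\end{proof}

The space $V$ contains all diagonal matrices, and we identify the vertices of $\Gamma$ with the diagonal $0/1$ matrices. Let $\zeta(x)$ list the $k$ values $x_{ii}^2+x_{ii}$, together with a basis of the linear forms on $V$ spanned by the off-diagonal entries. The map $\zeta$ is additive, has $\mathcal O_q(k)$ components and vanishes on the vertices. Write $\zeta(x,x')=(\zeta(x),\zeta(x'))$, let $W$ be the coordinate space over $\F_q$ in which it takes values, and put
\[
\Omega=V\times V\times W,\qquad\sigma(x,x',z)=(x,x',z+\zeta(x,x')).
\]
Then $|\Omega|=2^{\mathcal O_q(k)}$ is polynomial in the size of $\Gamma$.

A \emph{frame} is a subspace $\F_qv_iv_i^\top\times\F_qv_jv_j^\top\times W$ of $\Omega$. In a random frame, $i$ and $j$ are uniform and independent. A \emph{step} is a uniform element $y$ of a random frame, and we set $\TT g(\omega)=\E_y\,g(\omega+y)$. The characters of $\Omega$ diagonalise $\TT$. The eigenvalue of $(-1)^{\Tr\Lambda}$, for a linear form $\Lambda\neq0$, is the probability that $\Lambda$ vanishes on the frame, which is at most $\lambda$. So every $g:\Omega\to[0,1]$ with mean $\bar g$ satisfies, in the norm and inner product of the uniform distribution,
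\begin{equation}\label{eq:mix}
\langle g,\TT g\rangle\le\bar g^2+\lambda\bar g,\qquad\|\TT g\|_2^2\le\bar g^2+\lambda^2\bar g.
\end{equation}

A function on $\Omega$ has \emph{local degree} at most $d$ if it is a polynomial of total degree at most $d$ on every coset of every frame. Minors are affine along rank-one directions. Hence for each vertex $u$, the function
\[
\chi_u(x)=\det(x+u+I)
\]
and the cofactors of $x+u+I$ have local degree at most $1$. On the vertices, $\chi_u$ is the indicator of $u$. Orient the edges of $\Gamma$ and let $E_\Gamma(x,x',z)=\sum_{(u,u')}\chi_u(x)\chi_{u'}(x')$, summed over the edges. For $f=(f_1,f_2,f_3):\Omega\to\F_q^3$ we consider the identities
\begin{align}
f_1(x,x',z)+f_2(x'',x,z')&=0,\label{eq:I1}\\
f_3(\sigma\omega)+f_3(\omega)+E_\Gamma(\omega)\big((f_1(\omega)+f_2(\omega))^3+1\big)&=0.\label{eq:I2}
\end{align}

\begin{lemma}\label{lem:arith}
If some $f$ satisfies~\eqref{eq:I1} and~\eqref{eq:I2} everywhere, then $\Gamma$ is 4-colourable. If $\Gamma$ is 4-colourable, then there is such an $f$ of local degree at most $7$. We call it \emph{honest}.
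\end{lemma}

\begin{proof}
Identity~\eqref{eq:I1} says that $f_1(x,x',z)=a(x)$ and $f_2(x,x',z)=a(x')$ for a single function $a$. At $\omega=(u,u',0)$ for an edge $(u,u')$, identity~\eqref{eq:I2} reads $(a(u)+a(u'))^3=1$, i.e., $a(u)+a(u')\in\F_4\setminus\{0\}$. So $a$ properly colours each component of $\Gamma$ with one coset of $\F_4$.

Conversely, let $\col$ be a proper colouring with values in $\F_4$, and put $a=\sum_u\col(u)\chi_u$. Let $\CI_d$ be the space of functions $\sum_\iota\zeta_\iota Q_\iota$, where $\zeta_\iota$ runs over the components of $\zeta(x,x')$ and each $Q_\iota(x,x')$ has local degree at most $d$.

Let $u\ne u'$, say $u_{ii}=1$ and $u'_{ii}=0$. Expanding both determinants along row $i$ gives
\[
\chi_u(x)\chi_{u'}(x)=\sum_{j,l}x_{ij}(x_{il}+I_{il})\,C_j(x)C'_l(x)
\]
with cofactors $C_j,C'_l$. Each product $x_{ij}(x_{il}+I_{il})$ has an off-diagonal factor or equals $x_{ii}^2+x_{ii}$. Thus $\chi_u\chi_{u'}\in\CI_3$. Multilinearity in the rows gives $\sum_u\chi_u=\det I=1$, so
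\[
\chi_u\cdot(a+\col(u))=\sum_{u'\ne u}(\col(u')+\col(u))\chi_u\chi_{u'}\in\CI_3.
\]
Put $g=a(x)+a(x')$. For an edge $(u,u')$, let $g_0=\col(u)+\col(u')$. The last display, applied in $x$ and in $x'$, shows $\chi_u(x)\chi_{u'}(x')(g+g_0)\in\CI_4$. Since $g_0^3=1$, we have $g^3+1=(g+g_0)(g^2+g_0g+g_0^2)$. Summing over the edges yields $E_\Gamma\cdot(g^3+1)=\sum_\iota\zeta_\iota Q_\iota\in\CI_6$. Now take $f=(a(x),a(x'),\sum_\iota z_\iota Q_\iota)$.
\end{proof}

Next we make the identities robust. Let $L=2^{24}$. A \emph{cube} is a uniformly random $\F_2$-linear map $\theta$ from $\F_2^{24}$ into a random frame. For each $t\ne0$, the element $\theta(t)$ is a step. The degree of a function on $\F_2^{24}$ is that of its multilinear polynomial. If this degree is at most $23$, the values of the function sum to zero. We use three tests, which an honest $f$ always passes:
\begin{enumerate}
\item the function $t\mapsto f(\omega+\theta(t))$ has degree at most $7$, for uniform $\omega$ and a cube $\theta$;
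\item identity~\eqref{eq:I1} holds at a uniform point;
\item identity~\eqref{eq:I2} holds at a uniform point.
\end{enumerate}

\begin{lemma}\label{lem:test}
Let $\tau=1/(288L^4)$ and $\gamma=\tau/8$, and assume $\lambda^2\le\tau$. If some $f$ fails each test with probability at most $\gamma$, then $\Gamma$ is 4-colourable.
\end{lemma}

\begin{proof}
\emph{One round of correction.} Let $e_\theta(\omega)$ indicate that $f$ fails the first test at $(\omega,\theta)$. For a set $\Theta$ of cubes, let $\varepsilon=\E[1_\Theta(\theta)e_\theta(\omega)]$ be the \emph{error} of $(f,\Theta)$. Put $\Theta'=\{\theta\in\Theta:\bar e_\theta\le\tau\}$. This discards cubes of total probability at most $\varepsilon/\tau$. Suppose that $\Theta'$ has probability at least $\frac12$. In this round, $\theta$ and $\theta'$ are independent cubes conditioned on $\Theta'$. For $g\ge0$ we then have
\begin{equation}\label{eq:cond}
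\E_\theta\sum_{t\ne0}g(\omega+\theta(t))\le2L\,\TT g(\omega).
\end{equation}
The function $e=\E_\theta e_\theta$ has mean at most $\min\{\tau,2\varepsilon\}$.

Define $P_\theta f(\omega)=\sum_{t\ne0}f(\omega+\theta(t))$, which equals $f(\omega)$ if $e_\theta(\omega)=0$. Let $f'(\omega)$ be a most likely value of $P_\theta f(\omega)$. If $f'(\omega)\ne f(\omega)$, then $e(\omega)\ge\frac12$. So $f'$ and $f$ differ on at most a $4\varepsilon$ fraction of $\Omega$.

By~\eqref{eq:cond}, $P_\theta f(\omega)\ne P_\theta P_{\theta'}f(\omega)$ has probability at most $2L\,\TT e(\omega)$. The two operators commute, so $P_\theta f(\omega)\ne P_{\theta'}f(\omega)$ has probability at most $4L\,\TT e(\omega)$. The largest probability of a value is at least the collision probability. Hence $P_{\theta'}f(\omega)\ne f'(\omega)$ also has probability at most $4L\,\TT e(\omega)$.

Fix $\omega$ and $\theta$. Suppose that for some $\theta'$ we have $P_{\theta'}f=f'$ at all points $\omega+\theta(t)$, and $e_\theta(\omega+\theta'(t'))=0$ for all $t'\ne0$. Then $t\mapsto f'(\omega+\theta(t))$ is a sum of functions of degree at most $7$. A union bound over the ways in which a random $\theta'$ can fail therefore shows that the failure indicator of $f'$ satisfies
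\[
e'_\theta(\omega)\le4L\sum_t\TT e(\omega+\theta(t))+2L\,\TT e_\theta(\omega).
\]
By~\eqref{eq:mix}, both $\|\TT e\|_2^2$ and $\E_\theta\|\TT e_\theta\|_2^2$ are at most $(\tau+\lambda^2)2\varepsilon\le4\tau\varepsilon$. Taking 2-norms over $(\omega,\theta)$ gives $\E\,e'_\theta(\omega)\le(6L^2)^2\cdot4\tau\varepsilon=\varepsilon/2$. So $(f',\Theta')$ has error at most $\varepsilon/2$.

\emph{Iteration.} Start with the set of all cubes and repeat the round. The total discarded probability is at most $2\gamma/\tau=\frac14$, so the supposition on $\Theta'$ always holds. The error can take only finitely many values, so it reaches $0$. We obtain a function $f^*$ that differs from $f$ on at most an $8\gamma$ fraction of $\Omega$, and a set $\Theta^*$ of probability at least $\frac34$, such that $f^*$ passes the first test for all $\omega$ and all $\theta\in\Theta^*$.

\emph{The identities become exact.} Let $R$ be the left side of~\eqref{eq:I2} for $f^*$, and let $g$ be the indicator of $R\ne0$. Then $\bar g\le17\gamma$. The additive bijection $\sigma$ maps each frame onto itself, so $\sigma\theta$ has the same distribution as an unconditioned cube $\theta$. With probability at least $\frac12$, both lie in $\Theta^*$. In that event $t\mapsto R(\omega+\theta(t))$ has degree at most $2+3\cdot7=23$ for every $\omega$. Its values sum to zero, so $g(\omega)=1$ forces $g(\omega+\theta(t))=1$ for some $t\ne0$. By~\eqref{eq:mix},
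\[
\bar g/2\le L\langle g,\TT g\rangle\le L(17\gamma+\lambda)\bar g .
\]
Since $L(17\gamma+\lambda)<\frac12$, we get $\bar g=0$.

For~\eqref{eq:I1} we argue in the same way on $V^3\times W^2$. Here a frame is the product of $W^2$ with an independent line $\F_qv_jv_j^\top$ in each copy of $V$. Inequality~\eqref{eq:mix} holds with the same proof, and both projections to $\Omega$ that occur in~\eqref{eq:I1} send cubes to correctly distributed cubes. So $f^*$ satisfies both identities everywhere, and Lemma~\ref{lem:arith} applies.
\end{proof}

Let $\CP$ be the space of functions $\F_q^3\to\F_2$ of degree at most $2$ over $\F_2$. Cubing is quadratic over $\F_2$, because $z^3=z^2\cdot z$. So once its random choices are fixed, each test checks an $\F_2$-linear space of equations of the form
\begin{equation}\label{eq:eq}
\sum_{i=1}^Lp_i(f(\omega_i))=0,\qquad p_i\in\CP.
\end{equation}
Here we pad the last two tests with uniform points $\omega_i$ and $p_i=0$. If a test fails, half of its equations fail. A \emph{random equation} is a uniform equation of a random run of one of the three tests, chosen uniformly. Each of its points $\omega_i$ is uniform in $\Omega$, and an honest $f$ always satisfies it. If $\Gamma$ is not 4-colourable, every $f$ violates it with probability at least $\gamma/6$. Note that $L$ and $\gamma$ do not depend on $q$.

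\subsection{From Equations to Expansion}\label{sec:sets}

Let $Y=\Omega\times\CP$. We encode a function $f$ by the set
\[
S_f=\{(\omega,p):p(f(\omega))=0\},\qquad\mu(S_f)=\tfrac12.
\]
A general set $S\subseteq Y$ of this size could cheat by containing half of the fibres $\{\omega\}\times\CP$ entirely. To measure this, let $S_\omega:\CP\to\{0,1\}$ be the indicator of $S$ on the fibre over $\omega$, let $\mu_\omega$ be its mean, and put
\[
\beta(S)=\E_\omega(2\mu_\omega-1)^2,\qquad\Delta(S)=\min_f\mu(S\triangle S_f),
\]
where $f$ ranges over all functions $\Omega\to\F_q^3$. For $\psi$ in the dual space $\CP^*$, we write $\hat S_\omega(\psi)=\E_p\,S_\omega(p)(-1)^{\psi(p)}$. Parseval's identity gives
\begin{equation}\label{eq:pars}
\sum_{\psi\ne0}\hat S_\omega(\psi)^2=\mu_\omega-\mu_\omega^2=\tfrac14\big(1-(2\mu_\omega-1)^2\big).
\end{equation}
We define three random subsets of $Y$, and let $\Psi_i(S)$ be the probability that the $i$-th one is contained in $S$. The first penalises $\beta$, the second penalises $\Delta$, and the third checks a random equation.

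\paragraph{The first set.}
Let $\mathrm{ev}_z\in\CP^*$ be evaluation at $z\in\F_q^3$. Let $\CL$ be the $\F_2$-span of the maps $\F_q\to\CP^*$, $t\mapsto\mathrm{ev}_{g(t)}$, where $g$ is a triple of polynomials of degree at most $7$.

\begin{lemma}\label{lem:code}
Distinct elements of $\CL$ agree on at most $14\sqrt q$ points. With probability $1-o(1)$, restriction to $64$ independent uniform points of $\F_q$ is injective on $\CL$.
\end{lemma}

\begin{proof}
We have $\Tr(y)\Tr(y')=\sum_{j<2h}\Tr(y(y')^{2^j})$ and $\Tr(y(y')^{2^j})=\Tr(y'y^{2^{2h-j}})$. Hence $\CP$ is spanned by $1$ and the functions $\Tr(cz_az_b^{2^j})$ with $c\in\F_q$, $a,b\in\{1,2,3\}$ and $0\le j\le h$. So $\psi\in\CP^*$ is determined by $\psi(1)$ and by the coordinates $\psi_{abj}\in\F_q$ for which $\psi(\Tr(cz_az_b^{2^j}))=\Tr(c\psi_{abj})$ holds for all $c$. These coordinates are additive in $\psi$.

Along an element of $\CL$, the coordinate $\psi(1)$ is constant, and the coordinate $\psi_{abj}$ is a polynomial in
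\[
U_j=\mathrm{span}_{\F_q}\{t^{i+2^ji'}:0\le i,i'\le7\}.
\]
These polynomials have degree at most $14\sqrt q$, which proves the first claim. Also $\dim U_j\le64$. As long as the subspace of $U_j$ that vanishes on the points drawn so far is nonzero, the next point lowers its dimension with probability at least $1-14/\sqrt q$. So injectivity fails with probability at most $64\cdot14(h+1)/\sqrt q=o(1)$.
\end{proof}

Let $r=129$. Draw a line $\ell(t)=\omega+ty$ from a uniform point $\omega$ and a step $y$, and draw $t_1,\dots,t_r\in\F_q$ independently and uniformly. Then draw $(p_1,\dots,p_r)\in\CP^r$ uniformly subject to $\sum_i\varphi(t_i)(p_i)=0$ for all $\varphi\in\CL$. The first set is $\{(\ell(t_i),p_i):i\le r\}$.

\begin{lemma}\label{lem:one}
An honest $f$ has $\Psi_1(S_f)\ge2^{1-r}$. Every $S$ satisfies
\[
\Psi_1(S)\le\mu(S)^r+2^{-r}(1-\beta(S))+o(1).
\]
\end{lemma}

\begin{proof}
For honest $f$, the map $t\mapsto\mathrm{ev}_{f(\ell(t))}$ lies in $\CL$. So given $\ell$ and the $t_i$, the vector of bits $p_i(f(\ell(t_i)))$ is uniform on a subspace of the even-weight vectors. It is zero with probability at least $2^{1-r}$.

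For the upper bound, fix $\ell$. Call $(t_i)$ \emph{good} if restriction to $t_1,\dots,t_{64}$ and restriction to $t_{65},\dots,t_{128}$ are both injective on $\CL$. Given a good tuple, Fourier expansion shows that the first set lies in $S$ with probability $\sum_{\varphi\in\CL}\prod_{i\le r}\hat S_{\ell(t_i)}(\varphi(t_i))$. Put
\[
a(\varphi)=\E_t\big|\hat S_{\ell(t)}(\varphi(t))\big|,\qquad
w(\varphi)=\E\Big[1_{\mathrm{good}}\prod_{i\le128}\big|\hat S_{\ell(t_i)}(\varphi(t_i))\big|\Big].
\]
By Lemma~\ref{lem:code}, the probability given $\ell$ is at most $\sum_\varphi w(\varphi)a(\varphi)+o(1)$. Clearly $w(\varphi)\le a(\varphi)^{r-1}$. Moreover $\sum_\varphi w(\varphi)\le1$: for each good tuple, apply Cauchy--Schwarz to the two blocks of $64$ factors, and bound each sum of squares by $1$ using injectivity and Parseval.

Call $\varphi\ne0$ \emph{heavy} if $a(\varphi)>q^{-1/16}$. The other nonzero elements contribute at most $q^{-1/16}$ in total. Take any $J\le\lceil q^{1/8}\rceil$ heavy elements. Outside a $14J^2/\sqrt q$ fraction of the $t$, their values are distinct and nonzero. Let $\beta_\ell=\E_t(2\mu_{\ell(t)}-1)^2$. Jensen's inequality and~\eqref{eq:pars} bound the sum over these elements by
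\[
\sum a(\varphi)^2\le\tfrac14(1-\beta_\ell)+14J^3/\sqrt q=\tfrac14(1-\beta_\ell)+o(1).
\]
For $J=\lceil q^{1/8}\rceil$ the left side would exceed $1$. So for large $q$ there are fewer heavy elements, and the bound applies to all of them together. In particular each has $a(\varphi)\le\frac12+o(1)$, and they contribute at most $\sum a(\varphi)^r\le2^{-r}(1-\beta_\ell)+o(1)$. The zero element contributes at most $\mu_\ell^r$, where $\mu_\ell=\E_t\,\mu_{\ell(t)}$.

It remains to average over $\ell$. We have $\E\beta_\ell=\beta(S)$ and $\E\mu_\ell=\mu(S)$. For $t\ne t'$ the difference $(t-t')y$ is a step, so~\eqref{eq:mix} bounds the variance of $\mu_\ell$ by $\lambda+1/q$. Thus $\E\mu_\ell^r\le\mu(S)^r+o(1)$.
\end{proof}

\paragraph{The second set.}
Draw $\omega\in\Omega$, $p,p'\in\CP$ and two $\F_2$-affine functions $\xi,\xi':\F_q^3\to\F_2$, all uniformly and independently. The second set is $\{(\omega,p),(\omega,p'),(\omega,p+p'+\xi\xi')\}$.

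\begin{lemma}\label{lem:two}
Every $f$ has $\Psi_2(S_f)=\frac3{16}$. Every $S$ satisfies
\[
\Psi_2(S)\le\tfrac3{16}+\tfrac38(2\mu(S)-1)+\tfrac12\beta(S)-\tfrac1{32}\Delta(S).
\]
\end{lemma}

\begin{proof}
The set lies in $S_f$ exactly if $p$, $p'$ and $\xi\xi'$ vanish at $f(\omega)$. This has probability $\frac12\cdot\frac12\cdot\frac34$.

Let $\rk\psi$ be the rank of the symmetric bilinear form $(\xi,\xi')\mapsto\psi(\xi\xi')$. Since $\E(-1)^{\psi(\xi\xi')}=2^{-\rk\psi}$, we have
\[
\Psi_2(S)=\E_\omega\sum_\psi\hat S_\omega(\psi)^3\,2^{-\rk\psi}.
\]
The products $\xi\xi'$ span $\CP$, so only $\psi=0$ has rank $0$. If the rank is $1$, then $\psi(\xi\xi')=\Lambda(\xi)\Lambda(\xi')$ for a linear form $\Lambda\ne0$. From $\xi\xi=\xi\cdot1$ we get $\Lambda(\xi)=\Lambda(\xi)\Lambda(1)$, so $\Lambda(1)=1$. A linear form on the affine functions with this property is evaluation at a point $z$. Hence $\psi=\mathrm{ev}_z$.

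Let $\Delta_\omega$ be the least relative distance of the fibre of $S$ from a set $\{p:p(z)=0\}$. Then $\E\Delta_\omega=\Delta(S)$ and $\hat S_\omega(\mathrm{ev}_z)\le\frac12-\Delta_\omega$. Also $|\hat S_\omega(\psi)|\le\frac12$ for all $\psi\ne0$, by~\eqref{eq:pars}. So every $\psi\neq0$ satisfies
\[
\hat S_\omega(\psi)2^{-\rk\psi}\le\max\{\tfrac14-\tfrac12\Delta_\omega,\tfrac18\}\le\tfrac14-\tfrac18\Delta_\omega.
\]
By~\eqref{eq:pars}, the terms with $\psi\neq0$ sum to at most $\frac1{16}-\frac1{32}\Delta_\omega$. The remaining term is $\mu_\omega^3\le\frac18+\frac38(2\mu_\omega-1)+\frac12(2\mu_\omega-1)^2$. Averaging over $\omega$ gives the claim.
\end{proof}

\paragraph{The third set.}
Draw a random equation~\eqref{eq:eq}, independent uniform $p'_1,\dots,p'_L\in\CP$, and a uniform vector $(b_1,\dots,b_L)\in\F_2^L$ of even weight. The third set consists of the elements $(\omega_i,p'_i)$ and $(\omega_i,p'_i+p_i+b_i)$ for $i\le L$.

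It lies in $S_f$ exactly if $p'_i(f(\omega_i))=0$ and $p_i(f(\omega_i))=b_i$ for all $i$. So $\Psi_3(S_f)$ is $2^{1-2L}$ times the probability that $f$ satisfies the equation. Each of the $2L$ elements is uniform in $Y$, so $\Psi_3(S)\le\Psi_3(S_f)+2L\mu(S\triangle S_f)$. If $\Gamma$ is not 4-colourable, this gives
\begin{equation}\label{eq:three}
\Psi_3(S)\le2^{1-2L}(1-\gamma/6)+2L\Delta(S).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Let
\[
\Psi=2^{r+5}L\,\Psi_1+64L\,\Psi_2+\Psi_3,\qquad c^*=76L+2^{1-2L}.
\]
If $\Gamma$ is 4-colourable, an honest $f$ has $\Psi(S_f)\ge c^*$. Otherwise, consider any $S$ with $\mu(S)\le\alpha_0:=\frac12+\frac1q$. Add the bounds of Lemmas~\ref{lem:one} and~\ref{lem:two} and of~\eqref{eq:three} with these weights. The terms in $\beta(S)$ and $\Delta(S)$ cancel, and we obtain
\[
\Psi(S)\le c^*-2^{1-2L}\gamma/6+o(1).
\]
Since $r$, $L$ and $\gamma$ are absolute constants, we can now fix $q$ so large that $\Psi(S)\le s^*:=c^*-2^{1-2L}\gamma/12$.

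Mix the three random sets in proportion to their weights, whose sum is $w^*=2^{r+5}L+64L+1$. The mixture uses a constant number of uniform choices. Each is from a set of size $w^*$, $3$, $\nu$ or a polynomially bounded power of two. We can therefore write the mixture, in polynomial time, as the uniform distribution on a list $X$ of subsets of $Y$. Join each entry of $X$ to its elements.

The entries contained in a set $S$ make up a $\Psi(S)/w^*$ fraction of $X$. If $\Gamma$ is 4-colourable, the entries contained in $S_f$ form a $(c^*/w^*,\frac12)$-cluster. If it is not, then $\mu(N(Z))<\alpha_0$ implies $\mu(Z)\le\Psi(N(Z))/w^*\le s^*/w^*$. So the graph is $(s^*/w^*,\alpha_0)$-expanding.
\end{proof}

\subsection{Tightness and a Further Consequence}

The exponent in Theorem~\ref{thm:main} cannot be increased.

\begin{proposition}\label{prop:alg}
On separable instances, DCS has a polynomial-time $\mathcal O(m/\log m)$-approximation for all $\epsilon_c$ and $\epsilon_s$.
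\end{proposition}

\begin{proof}
Let $C_0$ be the set of certificates of precision $1$, and let $A_F$ accept exactly $F\cup C_0$. The best sufficiently complete prover for $A_F$ is easy to compute. Give each datapoint its least precise accepted certificate. Then switch up to $\lfloor\epsilon_c|D_1|\rfloor$ datapoints, those with the largest gain, to their least precise certificate overall.

Split $C$ into $\mathcal O(m/\log m)$ blocks $C_j$ of size $\mathcal O(\log m)$. Try every subset $F$ of every block, and return the best feasible pair. To analyse this, let $(A,M)$ be optimal and $F_j=C_j\cap A^{-1}(1)$. Let $M_j(x)=M(x)$ if $M(x)\in C_j$, and let $M_j(x)\in C_0$ otherwise. The pair $(A_{F_j},M_j)$ is at least as sound and as complete as $(A,M)$. Since $\sum_j(1-\PR(M_j))=1-\PR(M)$, one of the blocks achieves the claimed factor.
\end{proof}

The same tools apply to \textsc{Maximum Balanced Biclique}, which asks for the largest $j$ such that a given bipartite graph contains $K_{j,j}$.

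\begin{corollary}
For every $\epsilon>0$, \textsc{Maximum Balanced Biclique} is $\SNP$-hard to approximate within $n_0^{1-\epsilon}$ on graphs with $n_0$ vertices.
\end{corollary}

\begin{proof}
Take $K$ from Lemma~\ref{lem:fam} for $\delta=\epsilon/4$, and $H$ from Proposition~\ref{prop:amp} with $\eta=4^{-K}$. Apply the lemma with the same $n$ to $X$ with parameter $c$ and to $Y$ with parameter $\frac14$. On each side, create a vertex for every pair of a family and one of its members. Join two vertices on opposite sides if $H$ has no edge between their members. Then $n_0\le2n^{1+\delta}$.

If $Z$ is a $(c,\eta)$-cluster, then (a) applied to $Z$ and to $Y\setminus N(Z)$ yields a $K_{n,n}$. Conversely, a biclique with more than $n^{2\delta}$ vertices per side meets more than $n^\delta$ families per side. By (b), the unions $Z\subseteq X$ and $Z'\subseteq Y$ of its members have $\mu(Z)>c^K$ and $\mu(Z')>\eta$. No edge of $H$ joins them, so $H$ is not $(c^K,1-\eta)$-expanding. The gap $n^{1-2\delta}$ exceeds $n_0^{1-\epsilon}$ for large $n$.
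\end{proof}

\section{Discussion and Outlook}

An approximation factor compares Merlin with the best possible deception, whereas an auditor needs to compare him with the observable quantity $\PR(A)$. Theorem~\ref{thm:main} does both. Its Yes instances admit a perfectly complete pair with $\PR(A)\ge1-\epsilon$ and $\PR(M)\le m^{\epsilon-1}$. Still, unless $\SP=\SNP$, no efficient procedure finds on all of them a perfectly complete pair with soundness at least $\epsilon$ and
\[
\PR(M)<\PR(A),
\]
since such a pair can be checked and rules out the No case. For imperfect completeness, the additive loss in the theorem cannot be dropped, because Merlin may send anything on the datapoints where he is allowed to fail.

The result has limits. It is a worst-case statement, and the reduction has very large constants. It does not show that deception is hard on natural data, and the average-case question of~\cite{dcs} remains open. The soundness error in our theorem is an arbitrarily small constant. We therefore do not improve the conditional factor $m^{1/4-\epsilon}$ that~\cite{dcs} gives for the variant in which this error is minimised. That variant resembles \textsc{Red-Blue Set Cover}, which has an $\tilde{\mathcal O}(m^{1/3})$-approximation~\cite{cmv}. It would be interesting to prove a polynomial lower bound for it from $\SP\neq\SNP$ alone.

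\section{Conclusion}

We have determined the approximability of deceptive certificate selection on separable datasets up to a factor $m^\epsilon$. The factor $\mathcal O(m/\log m)$ is achievable, and $m^{1-\epsilon}$ is $\SNP$-hard. In the worst case, an efficient and perfectly complete prover-verifier pair with non-trivial soundness cannot use certificates that are less precise than the audit suggests, even when an almost perfect deception exists.

\begin{thebibliography}{99}

\bibitem{amireddy}
P.~Amireddy, A.~R. Behera, S.~Srinivasan, M.~Sudan, and S.~V. Willumsgaard.
Ideals, Macaulay bases, and PCPs. In \emph{STOC}, 2026.

\bibitem{almss}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3):501--555, 1998.

\bibitem{bss}
E.~Ben-Sasson and M.~Sudan.
Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 38(2):551--607, 2008.

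\bibitem{bhangale}
A.~Bhangale, R.~Gandhi, M.~T. Hajiaghayi, R.~Khandekar, and G.~Kortsarz.
Bi-covering: Covering edges with two small subsets of vertices. \emph{SIAM J. Discrete Math.}, 31(4):2626--2646, 2017.

\bibitem{bhaskara}
A.~Bhaskara, M.~Charikar, E.~Chlamt\'a\v{c}, U.~Feige, and A.~Vijayaraghavan.
Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In \emph{STOC}, pages 201--210, 2010.

\bibitem{chang}
S.~Chang, Y.~Zhang, M.~Yu, and T.~Jaakkola.
A game theoretic approach to class-wise selective rationalization. In \emph{NeurIPS}, 2019.

\bibitem{cmv}
E.~Chlamt\'a\v{c}, Y.~Makarychev, and A.~Vakilian.
Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213, 2023.

\bibitem{gs}
A.~Garcia and H.~Stichtenoth.
On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory}, 61(2):248--273, 1996.

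\bibitem{hlw}
S.~Hoory, N.~Linial, and A.~Wigderson.
Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43(4):439--561, 2006.

\bibitem{khot}
S.~Khot.
Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. \emph{SIAM J. Comput.}, 36(4):1025--1071, 2006.

\bibitem{ks}
S.~Khot and R.~Saket.
Hardness of bipartite expansion. In \emph{ESA}, pages 55:1--55:17, 2016.

\bibitem{kscol}
S.~Khot and R.~Saket.
Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. \emph{SIAM J. Comput.}, 46(1):235--271, 2017.

\bibitem{man18}
P.~Manurangsi.
Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. \emph{Algorithms}, 11(1):10, 2018.

\bibitem{man26}
P.~Manurangsi.
Improved approximation algorithm for maximum balanced biclique. arXiv:2604.27141, 2026.

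\bibitem{mao}
S.~Mao.
Abelian Cayley high-dimensional expanders with polylogarithmic degree. arXiv:2609.08937, 2026.

\bibitem{rash}
S.~Rashkovits.
Constant-factor hardness for densest $k$-subgraph from a weighted cut gap. arXiv:2612.14509, 2026.

\bibitem{rs}
R.~Rubinfeld and M.~Sudan.
Robust characterizations of polynomials with applications to program testing. \emph{SIAM J. Comput.}, 25(2):252--271, 1996.

\bibitem{shum}
K.~W. Shum, I.~Aleshnikov, P.~V. Kumar, H.~Stichtenoth, and V.~Deolalikar.
A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert--Varshamov bound. \emph{IEEE Trans. Inf. Theory}, 47(6):2225--2241, 2001.

\bibitem{slack}
D.~Slack, S.~Hilgard, E.~Jia, S.~Singh, and H.~Lakkaraju.
Fooling LIME and SHAP: Adversarial attacks on post hoc explanation methods. In \emph{AIES}, pages 180--186, 2020.

\bibitem{dcs}
S.~W\"aldchen.
Hardness of deceptive certificate selection. arXiv:2306.04505, 2023.

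\bibitem{merlin}
S.~W\"aldchen, K.~Sharma, B.~Turan, M.~Zimmer, and S.~Pokutta.
Interpretability guarantees with Merlin-Arthur classifiers. In \emph{AISTATS}, 2024.

\bibitem{zuck}
D.~Zuckerman.
Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3(6):103--128, 2007.

\end{thebibliography}
\end{document}
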